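# IDENTIFYING THE ACTIVE BOUNDS IN SMOOTH CONCAVE MAXIMIZATION WITH THE FEWEST FACE CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We consider the maximization of a concave function on a box in $\mathbb R^n$, assuming only that its gradient is Lipschitz with a known constant. Methods use values and gradients at feasible points, in exact arithmetic. A method is called exact if its iterates eventually stay in one relatively open face that contains a maximizer. We give a deterministic exact method whose iterates converge and whose entire sequence of evaluation points changes face at most $n(n+3)/2$ times. No deterministic exact method has a smaller worst case. If only iterates are counted, the optimal number is $(n-1)(n+2)/2$. With randomization, the optimal worst-case expected number is $(1+o(1))\,n\ln n$ for iterates and $\Theta(n\log n)$ for evaluation points. The optimal deterministic methods do exponential work. The randomized method, and a deterministic one with at most $n(n+11)/2$ changes, reach their final face with work polynomial in $n$ and $\log(1/\Delta)$, where $\Delta$ is the smallest normalized optimality gap of a nonoptimal face.*

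Keywords: Optimization; box constraints; active set identification; degeneracy; lower bounds.

## 1. INTRODUCTION

Bounds on the variables appear in obstacle problems, in image reconstruction and in the subproblems of penalty methods. We study the problem

$$\text{Maximize } f(x)\quad\text{s. t. } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $l<u$ and $f$ is concave with a Lipschitz gradient. The box is the disjoint union of $3^n$ relatively open faces, and "face" will always mean one of these. An active set method works inside one face at a time and moves when it judges that face to be wrong.

Friedlander and Martínez [9, Theorem 3.2] gave such a method that needs no nondegeneracy assumption. Unless it stops at a maximizer, its limit points are maximizers and its iterates end in a face whose *closure* contains a maximizer. They also showed that at most $[2(M+1)\sqrt d\,]^d$ steps lead from a given $d$-dimensional face to the outside of its closure, where $M\ge1$ is a parameter. This bound does not depend on $f$, but its sum over the faces is at least exponential in $n$.

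Their final face need not itself contain a maximizer. For $f(x)=-x^2/2$ on $[0,1]$, their algorithm admits the iterates $x^k=2^{-k-1}$, which never activate the bound. Moreover, the closure of the interior of $\Omega$ always contains a maximizer, so an interior method has the closure property without any change of face. We therefore require the final face itself to contain a maximizer, and call such a method *exact*.

Much is known about identification under further hypotheses. Burke and Moré [2] characterized it under nondegeneracy. Without that assumption, they characterized entry into the closed face exposed by the gradient [3]. Dostál and Schöberl [5] obtained finite termination for degenerate, strictly convex quadratic programs. Facchinei, Fischer and Kanzow [6] found all the active constraints at an isolated solution by means of identification functions, which are derived from error bounds. The algorithm of Hager and Zhang [11] eventually becomes unconstrained at a degenerate solution satisfying the strong second-order condition. Bounds on the time to identification are given in [16] for nondegenerate, strongly convex problems. Díaz, Izquierdo Lehmann, Lu and Yang [4] recently gave such bounds for degenerate problems under metric subregularity, leaving the weakly active constraints undecided. To our knowledge, the number of face changes that exact identification requires has not been determined.

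This paper strengthens the theorem of [9] in two ways, with new algorithms and the same hypotheses. First, the whole sequence converges to a maximizer and eventually has exactly its active bounds. Second, the exponential bound is replaced by the best possible one. The least worst-case numbers of face changes of an exact method are as follows; for randomized methods they are expectations.

| Points counted | Deterministic | Randomized |
|---|---|---|
| All evaluation points | $n(n+3)/2$ | between $n\ln n$ and $(2+o(1))\,n\ln n$ |
| Iterates only | $(n-1)(n+2)/2$ | $(1+o(1))\,n\ln n$ |

Section 2 describes the algorithms. Section 3 proves the upper bounds and estimates the work, and Section 4 proves the lower bounds.

Several ideas are borrowed. Face changes are the "mind changes" of identification in the limit [10, 13], a subject in which random choice among the surviving hypotheses is a classical device [8]. Leaving a face on the evidence of a minorizing quadratic is the idea of [9], and the logarithmic barrier is standard [7]. The lower bounds use a resisting oracle in the manner of Nemirovski and Yudin [15]. They encode a finite choice in a simplex, as is done for convex choice in [12].

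### Notation

The gradient of $f$ is $g$, the optimal value is $f^*$, and the set of maximizers is $S$. The Euclidean norm is $\|\cdot\|$, the projection onto $\Omega$ is $P$, and the interior of $\Omega$ is $\Omega^\circ$. We write $G\le F$, and call $G$ a subface of $F$, if $G\subset\bar F$.

## 2. THE NEW ALGORITHMS

### General Hypotheses

The box $\Omega$ and a number $L>0$ are given. The objective belongs to the class $\mathcal C_L$ of concave, continuously differentiable functions with

$$\|g(x)-g(z)\|\le L\|x-z\|\qquad(x,z\in\Omega).$$

A *method* evaluates $(f,g)$ at successive points of $\Omega$. After an evaluation it may declare that point to be the next iterate. Its decisions depend on the answers received so far. A randomized method also uses a random seed, and its decisions are measurable functions of the seed and the answers. If a method stops at an iterate, we regard that iterate as repeated forever.

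A method is *exact* if, for every $f\in\mathcal C_L$ and with probability one, it produces an infinite sequence of iterates that eventually stays in one face meeting $S$.

Let $N_{\rm it}$ be the number of pairs of consecutive iterates lying in different faces. Let $N_{\rm ev}$ be the same count for all evaluation points. Thus $N_{\rm it}\le N_{\rm ev}$.

Our algorithms begin with a normalization. An affine change of variables turns $\Omega$ into $[0,1]^n$, with Lipschitz constant $L'=L\max_i(u_i-l_i)^2$. We evaluate $g$ at the center $x^c$ and divide $f$ by $\|g(x^c)\|_1+nL'$. Then $\|g\|_1\le1$ on $\Omega$, and $g$ is 1-Lipschitz. Throughout Sections 2 and 3 we therefore have

$$|f(z)-f(x)|\le\|z-x\|_\infty,\tag{2.1}$$

$$f(z)\ge f(x)+\langle g(x),z-x\rangle-\tfrac12\|z-x\|^2.\tag{2.2}$$

Put $v(F)=\max_{\bar F}f$, and call $F$ *optimal* if $v(F)=f^*$. The *join* of a nonempty family of faces is the face whose active bounds are those active on every member of the family.

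**LEMMA 2.1:** *Let $\mathcal T$ be a nonempty family of optimal faces, none of which has an optimal proper subface. Then the join of $\mathcal T$ meets $S$.*

*Proof:* Let $G\in\mathcal T$. A maximizer in $\bar G$ lies in an optimal subface of $G$, hence in $G$. Choose one for each $G$. Their average is a maximizer, and a bound is active at the average if and only if it is active at all the chosen points. $\square$

### Two procedures

For a face $F$ and $0<\varepsilon\le1/(4n)$, let $\pi$ be the map that projects each coordinate that is free on $F$ onto $[\varepsilon,1-\varepsilon]$. If $G\le F$, then $\pi(\bar G)$ is a cube contained in $F$. On $F$ define

$$\psi_F(x)=-\frac1n\sum_{i\text{ free on }F}\ln\big(4x_i(1-x_i)\big).$$

The algorithms keep a lower bound $b$ for $f^*$ and use two procedures.

**Estimate$(G,F,\varepsilon)$**, for $G\le F$. Maximize $f$ on $\pi(\bar G)$ to within $\varepsilon$. Return $w$, the value found plus $2\varepsilon$.

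**Probe$(F,\varepsilon)$.** Find a point $y$ that maximizes $f-\varepsilon\psi_F$ on $\pi(\bar F)$ to within $\varepsilon^2$. Evaluate $(f,g)$ at $y$, put $z=P(y+g(y))$, and set

$$b\leftarrow\max\big\{b,\ f(y)+\langle g(y),z-y\rangle-\tfrac12\|z-y\|^2\big\}.$$

To *offer* $y$ is to declare it the next iterate if there is no iterate yet, or if $f(y)$ exceeds the value at the last iterate. If an offered $y$ satisfies the optimality condition $P(y+g(y))=y$, the algorithm stops there.

The subproblems are solved by the ellipsoid method [15; 1, Theorem 2.4], whose guarantee is as follows. Suppose that a convex body in $\mathbb R^m$ lies between balls of radii $r$ and $R$, and that a concave function on it has values in $[-B,B]$. After $s\ge2m^2\ln(R/r)$ steps, the method has a feasible point with error at most $2B(R/r)e^{-s/(2m^2)}$. Each step makes at most one evaluation, at a feasible point.

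On our cubes a step costs $O(n^2)$ operations, $R/r=\sqrt m$, and the objectives vary by at most 2. For $m=1$ we use bisection, and $m=0$ is trivial. Hence **each procedure takes $O(n^2\log(1/\varepsilon))$ steps and evaluates only at points of $F$.**

**ALGORITHM 2.1**

*Step 0 (Initialize).* Set $\varepsilon=1/(4n)$, $b=-\infty$ and $d=0$. Let $\mathcal T$ be the family of all faces of dimension $d$.

*Step 1 (Work in the join of the candidates).* Let $F$ be the join of $\mathcal T$. Call Probe$(F,\varepsilon)$ and offer $y$.

*Step 2 (Discard candidates).* For each $G\in\mathcal T$, call Estimate$(G,F,\varepsilon)$, and delete $G$ from $\mathcal T$ if $w<b$.

*Step 3 (Refine, or raise the dimension).* If $\mathcal T\neq\emptyset$, replace $\varepsilon$ by $\varepsilon^2$. Otherwise increase $d$ by one and let $\mathcal T$ be the family of all faces of dimension $d$. Go to Step 1.

**ALGORITHM 2.1′.** Evaluate at all the vertices, and stop if one is a maximizer. Otherwise run Algorithm 2.1 with the initial value $d=1$.

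The next algorithm proceeds in *rounds*, each of which tries a single face. Put $\mu=2+\ln n$, and give each face $G$ the weight $(\mu n)^{n-\dim G}$.

**ALGORITHM 2.2**

*Step 0 (Initialize).* Set $\varepsilon=1/(4n)$ and $b=-\infty$. Let $\mathcal A$ be the family of all faces; it is not listed until Step 3 is reached.

*Step 1 (Begin a round).* Call Probe$(\Omega^\circ,\varepsilon)$ without offering $y$. In the first $2n$ rounds go to Step 2, and in later rounds go to Step 3.

*Step 2 (Choose a face greedily).* Set $F=\Omega^\circ$ and examine the $2n$ bounds in turn. If the variable of the current bound is free on $F$, let $G$ be obtained from $F$ by activating that bound, call Estimate$(G,\Omega^\circ,\varepsilon)$, and replace $F$ by $G$ if $w\ge b$. After the last bound, go to Step 4.

*Step 3 (Choose a face at random).* Call Estimate$(G,\Omega^\circ,\varepsilon)$ for every $G\in\mathcal A$. Remove from $\mathcal A$ each $G$ with $w<b$, together with its subfaces. Draw $F$ from the minimal members of $\mathcal A$, with probability proportional to weight.

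*Step 4 (Work in $F$ until it is refuted).* Call Probe$(F,\varepsilon)$, offer $y$, and test whether

$$b\ge f(y)+4\sqrt\varepsilon.\tag{2.3}$$

Replace $\varepsilon$ by $\varepsilon^2$. If (2.3) held, go to Step 1. Otherwise repeat Step 4.

**ALGORITHM 2.3.** Run the first $2n$ rounds of Algorithm 2.2. If all of them end, continue with Algorithm 2.1 from its Step 0, retaining the last iterate. This algorithm is deterministic.

The reason for working in the join is that every candidate can be tested from inside it. A move is needed only when the surviving candidates acquire a new common active bound, or when none survives. The greedy rounds postpone all enumeration of faces until the number of digits in $\varepsilon$ is itself exponential in $n$.

## 3. CONVERGENCE RESULTS

Let $\Delta\in(0,1]$ be the least value of $f^*-v(G)$ over the nonoptimal faces of the normalized problem, with $\Delta=1$ if there are none. Put

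$$\varepsilon_*=\frac{\Delta^4}{64n^2},\qquad\Lambda=\log_2\frac1{\varepsilon_*}=O\Big(\log\frac{2n}{\Delta}\Big).$$

The algorithms do not use these numbers. The three theorems below hold for every $f\in\mathcal C_L$.

**THEOREM 3.1:** *The algorithms of Section 2 are well defined. For every outcome of the draws, each either stops at a maximizer or generates an infinite sequence $\{x^k\}$ with the following properties:*

*(i) $f(x^k)$ is strictly increasing, and $x^k$ converges to a maximizer $x^*$;*

*(ii) for all large $k$, the points $x^k$ and $x^*$ lie in the same face.*

*In particular, the algorithms are exact.*

**THEOREM 3.2:** *Algorithm 2.1 has $N_{\rm ev}\le n(n+3)/2$. Algorithm 2.1′ has $N_{\rm it}\le(n-1)(n+2)/2$. Algorithm 2.3 has $N_{\rm ev}\le n(n+11)/2$. Algorithm 2.2 has $\mathbb E N_{\rm it}\le B_n$ and $\mathbb E N_{\rm ev}\le2B_n$, where*

$$B_n=2n+\frac{n\ln(1+2\mu n)+\ln\mu}{1-(\ln\mu)/(\mu-1)}=(1+o(1))\,n\ln n.$$

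**THEOREM 3.3:** *The number of evaluations preceding the last change of face is $O(3^nn^2\Lambda)$ for Algorithm 2.1. For Algorithms 2.2 and 2.3 it is $O(n^2\Lambda(n+\Lambda))$, for every outcome of the draws. For these two algorithms the accompanying number of operations is polynomial in $n$ and $\Lambda$, when arithmetic operations, square roots, logarithms and uniform random numbers have unit cost.*

We derive the theorems from five lemmas.

**LEMMA 3.1:** *We always have $b\le f^*$. The result of Estimate$(G,F,\varepsilon)$ satisfies*

$$v(G)\le w\le v(G)+3\varepsilon.\tag{3.1}$$

*After Probe$(F,\varepsilon)$,*

$$f(y)+4\sqrt\varepsilon>v(F)+3\varepsilon,\tag{3.2}$$

$$b\ge f(y)+\frac{(f^*-f(y))^2}{2n}.\tag{3.3}$$

*If moreover $\varepsilon\le\varepsilon_*$, then $v(G)+3\varepsilon<b$ for every nonoptimal $G\le F$, and (2.3) holds if $F$ is nonoptimal.*

*Proof:* By (2.2), the quantity used to update $b$ is at most $f(z)\le f^*$. The map $\pi$ moves each coordinate by at most $\varepsilon$. So, by (2.1), the maximum of $f$ on $\pi(\bar G)$ differs from $v(G)$ by at most $\varepsilon$. This gives (3.1).

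On $\pi(\bar F)$ we have $0\le\psi_F\le\ln(1/\varepsilon)$. Hence

$$f(y)\ge v(F)-\varepsilon-\varepsilon\ln(1/\varepsilon)-\varepsilon^2.$$

Since $\sqrt\varepsilon\,(4+\varepsilon+\ln(1/\varepsilon))<4$ for $\varepsilon\le1/4$, we obtain (3.2).

The point $z$ maximizes $\langle g(y),x-y\rangle-\frac12\|x-y\|^2$ over $x\in\Omega$. Let $\gamma=f^*-f(y)\in[0,1]$ and $\bar x\in S$. By concavity $\langle g(y),\bar x-y\rangle\ge\gamma$, and also $\|\bar x-y\|^2\le n$. The choice $x=y+(\gamma/n)(\bar x-y)$ proves (3.3).

Finally, let $\varepsilon\le\varepsilon_*$, so that $4\sqrt\varepsilon\le\Delta^2/(2n)\le\Delta$, and let $G\le F$ be nonoptimal. If $F$ is nonoptimal, then $\gamma\ge\Delta$, and (3.3) and (3.2) give

$$b\ge f(y)+4\sqrt\varepsilon>v(F)+3\varepsilon\ge v(G)+3\varepsilon.$$

If $F$ is optimal, they give $b\ge f(y)>f^*-\Delta+3\varepsilon\ge v(G)+3\varepsilon$. $\square$

In particular, the test $w<b$ never rejects an optimal face.

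**LEMMA 3.2:** *Suppose that $F$ meets $S$, that $\varepsilon_j\to0$, and that $y_j$ is returned by Probe$(F,\varepsilon_j)$. Then $y_j$ converges to a point of $S\cap F$.*

*Proof:* This is trivial if $F$ is a vertex. Otherwise $\psi_F$ is strictly convex, and its sublevel sets are compact subsets of $F$. It therefore has a unique minimizer $x^*$ on $S\cap F$. For large $j$, the point $x^*$ belongs to the cube used by Probe, so

$$f(y_j)-\varepsilon_j\psi_F(y_j)\ge f^*-\varepsilon_j\psi_F(x^*)-\varepsilon_j^2.$$

Since $\psi_F\ge0$ and $f\le f^*$, it follows that $f(y_j)\to f^*$ and $\psi_F(y_j)\le\psi_F(x^*)+\varepsilon_j$. Every limit point thus lies in $S\cap F$ and minimizes $\psi_F$ there. Hence $y_j\to x^*$. $\square$

A *pass* is one execution of Steps 1–3 of Algorithm 2.1. Let $d^*$ be the least dimension of an optimal face.

**LEMMA 3.3:** *In Algorithm 2.1 we always have $d\le d^*$, and $\varepsilon\to0$ unless the algorithm stops. A pass with $\varepsilon\le\varepsilon_*$ and $d<d^*$ empties $\mathcal T$. After a pass with $\varepsilon\le\varepsilon_*$ and $d=d^*$, the family $\mathcal T$ never changes again, and its join meets $S$. The same holds for Algorithm 2.1′ when no vertex is a maximizer.*

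*Proof:* Initially $d\le d^*$. Optimal faces are never deleted, so $d$ cannot exceed $d^*$. Thus at most $n$ passes leave $\varepsilon$ unchanged.

Every member of $\mathcal T$ is a subface of the join. By Lemma 3.1, a pass with $\varepsilon\le\varepsilon_*$ therefore deletes exactly the nonoptimal members. If $d<d^*$, nothing remains. If $d=d^*$, the optimal faces of least dimension remain, and Lemma 2.1 applies to them. $\square$

**LEMMA 3.4:** *Consider a round of Algorithm 2.2 with selected face $F$, and disregard the stopping rule.*

*(i) If $F$ is optimal, then $F$ meets $S$ and the round never ends.*

*(ii) If $F$ is nonoptimal, the round ends no later than its first execution of Step 4 with $\varepsilon\le\varepsilon_*$.*

*(iii) If the round begins with $\varepsilon\le\varepsilon_*$, then $F$ is optimal.*

*Proof:* We first show that every proper subface $H$ of $F$ is nonoptimal. Suppose that $F$ comes from Step 2. Some bound active on $H$ has its variable free on $F$. That variable was free when the bound was examined, and the face $G$ tested then was rejected. Since $H\le G$, the face $H$ is nonoptimal. If $F$ comes from Step 3, then $H\notin\mathcal A$ by minimality, and only nonoptimal faces are ever removed from $\mathcal A$.

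If $F$ is optimal, Lemma 2.1 now shows that it meets $S$. Also $b\le v(F)<f(y)+4\sqrt\varepsilon$ by (3.2), so (2.3) never holds. This proves (i).

Part (ii) is contained in Lemma 3.1. For (iii), apply that lemma to the Probe of Step 1. Every nonoptimal face estimated in the round has $w<b$, and $\Omega^\circ$ is optimal. So either rule selects an optimal face. $\square$

Every completed round squares $\varepsilon$ at least once. The number of rounds is therefore finite.

**LEMMA 3.5:** *The expected number of rounds of Algorithm 2.2 is at most $B_n$.*

*Proof:* Let $D$ be the number of draws. At the $j$-th draw, let $Z_j$ be the weight of $\mathcal A$, and let $\mathcal M$ be the family of its minimal members. All the faces together weigh $(1+2\mu n)^n$, and $\Omega^\circ$ is never removed. Hence

$$1\le Z_j\le(1+2\mu n)^n.$$

If $G\in\mathcal A$ and $G\le H$, then $H\in\mathcal A$. So every nonminimal member has a facet in $\mathcal A$, and this facet is $\mu n$ times heavier. A face is a facet of at most $n$ faces. The nonminimal members therefore weigh at most $Z_j/\mu$, and $\mathcal M$ weighs at least $\theta Z_j$, where $\theta=1-1/\mu$.

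Let $F$ be the face drawn. Let $U_j$ be the fraction of the weight of $\mathcal M$ carried by faces $H$ with $v(H)\le v(F)$. Conditionally on the past, $\Pr(U_j\le s)\le s$ for $0\le s\le1$. Thus $X_j=-\ln(1-\theta U_j)$ has conditional expectation at least

$$\kappa=-\int_0^1\ln(1-\theta s)\,ds=1-\frac{\ln\mu}{\mu-1}>0.$$

Suppose that another draw takes place. Then (2.3) held for some $\varepsilon$, and (3.2) gives $b>v(F)+3\varepsilon$. The next Step 3 uses a smaller tolerance, so by (3.1) it removes every $H$ with $v(H)\le v(F)$. Therefore $Z_{j+1}\le(1-\theta U_j)Z_j$.

Each $X_j$, including the last, lies in $[0,\ln\mu]$. Consequently

$$\sum_{j=1}^DX_j\le n\ln(1+2\mu n)+\ln\mu.$$

The event $D\ge j$ is decided before the $j$-th draw, so the left side has expectation at least $\kappa\,\mathbb ED$. There are at most $2n+D$ rounds, and the result follows. $\square$

*Proof of Theorem 3.1:* Each procedure is finite. By Lemma 3.3, $\mathcal T$ is nonempty at Step 1, and $\mathcal A$ always contains $\Omega^\circ$. So the algorithms are well defined.

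Suppose that an algorithm does not stop. By Lemmas 3.3 and 3.4, from some time on the offered points come from Probe$(F,\varepsilon_j)$, where $F$ is a fixed face meeting $S$ and $\varepsilon_j\to0$. By Lemma 3.2, they converge to some $x^*\in S\cap F$. Every iterate has value below $f^*$, so infinitely many offered points become iterates. Their values increase strictly by construction. $\square$

*Proof of Theorem 3.2:* All evaluations in a pass of Algorithm 2.1 lie in the current join. The first join is $\Omega^\circ$, which also contains $x^c$.

While $d$ is fixed, $\mathcal T$ only shrinks. Each change of the join then lowers its dimension, which stays between $d$ and $n$. This accounts for at most $n-d$ changes, and increasing $d$ costs at most one more. No change occurs once $d=n$. Hence

$$N_{\rm ev}\le\sum_{d=0}^{n-1}(n-d+1)=\frac{n(n+3)}2.$$

For the iterates of Algorithm 2.1′ the term $d=0$ is absent, which leaves $(n-1)(n+2)/2$.

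A round of Algorithm 2.2 evaluates first in $\Omega^\circ$ and then in its selected face, and it declares iterates only in the latter. With $\rho$ rounds we have $N_{\rm it}<\rho$ and $N_{\rm ev}<2\rho$, so Lemma 3.5 applies. For the same reason, Algorithm 2.3 adds at most $4n$ changes to the bound for Algorithm 2.1. $\square$

*Proof of Theorem 3.3:* Stopping only shortens a run, so we disregard it. Put $\ell=\log_2(1/\varepsilon)$. Initially $2\le\ell<\Lambda$. Squaring $\varepsilon$ doubles $\ell$, and a call of either procedure takes $O(n^2\ell)$ steps.

In Algorithm 2.1, the first value $\ell\ge\Lambda$ is below $2\Lambda$. By Lemma 3.3, $\mathcal T$ becomes final while $\ell$ has at most this value. For each value of $\ell$ there is at most one pass for each $d$, hence at most $3^n+n+1$ calls. Summing over the values of $\ell$ gives $O(3^nn^2\Lambda)$ steps.

In Algorithm 2.2, Lemma 3.4 shows that a round other than the last begins with $\ell<\Lambda$ and makes its calls with $\ell<2\Lambda$. So the last round begins with $\ell<4\Lambda$.

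Round $r$ begins with $\ell\ge2^r$. If round $2n$ ends, it follows that $4^n<\Lambda$. For each value of $\ell$ there are thus at most $2n+2$ calls in a greedy round, and at most $3^n+2<\Lambda+2$ calls in a later round. Summing gives $O(n^2\Lambda(n+\Lambda))$ steps before Step 4 of the last round.

Algorithm 2.3 invokes Algorithm 2.1 only if $4^n<\Lambda$, at an additional cost of $O(n^2\Lambda^2)$ steps. In both algorithms, faces are listed only when there are fewer than $\Lambda$ of them, so the bookkeeping is also polynomial. $\square$

## 4. LOWER BOUNDS

**THEOREM 4.1:** *Fix any box $\Omega$ and any $L>0$.*

*(i) For every deterministic exact method, some $f\in\mathcal C_L$ gives $N_{\rm ev}\ge n(n+3)/2$, and some $f\in\mathcal C_L$ gives $N_{\rm it}\ge(n-1)(n+2)/2$.*

*(ii) For every randomized exact method, some $f\in\mathcal C_L$ gives $\mathbb EN_{\rm ev}\ge n\ln n$. If $n\ge2$, some $f\in\mathcal C_L$ gives $\mathbb EN_{\rm it}\ge(n-1)\ln(n-1)$. These functions do not depend on the seed.*

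After rescaling the variables and the objective, it suffices to construct functions on $[0,1]^n$ with 1-Lipschitz gradient. We treat two cases together. In **case E** we count evaluation points and put $m=n$. In **case I** we count iterates and put $m=n-1$; here we may assume $n\ge2$.

A *target* is a nonempty polytope $K\subset[0,1]^m$ with rational vertices. In case E, put

$$\hat K=K,\qquad p_K(x)=\operatorname{dist}(x,K)^2.$$

In case I, the last variable is used to keep the method from evaluating at a maximizer. Let $t\in(0,1)$ be an irrational number, to be chosen in Lemma 4.2. Let $J_j$ be the closed dyadic interval of length $2^{-j}$ containing $t$. Put

$$\varphi_t(s)=\sup_{j\ge1}\frac{\operatorname{dist}(s,J_j)}j,\qquad\hat K=K\times\{t\},$$

$$p_K(x)=\operatorname{dist}\big((x_1,\dots,x_m),K\big)^2+\varphi_t(x_n).$$

The function $\varphi_t$ is finite, convex and nonnegative, and it vanishes only at $t$. On the neighborhood $J_j$ of $t$ it is at most $|s-t|/j$, so $\varphi_t'(t)=0$. In both cases, therefore, $p_K$ is convex and nonnegative, vanishes exactly on $\hat K$, and has zero gradient there.

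Consider functions on $\mathbb R^n$ of the form

$$h=\max_{0\le i\le k}\,(c_i+\eta_i\,p_{K_i}),\qquad c_i,\eta_i\in\mathbb Q,\quad\eta_i>0.\tag{4.1}$$

Call $h$ *admissible with target $K_k$* if its last term strictly exceeds the others on $\hat K_k$. In that case $\min h=c_k$, and the set of minimizers is $\hat K_k$.

For any $h$ of the form (4.1), define

$$f_h(x)=-\min_{z\in\mathbb R^n}\Big\{h(z)+\tfrac12\|z-x\|^2\Big\},$$

and let $z_h(x)$ be the minimizer. We use the standard properties of the Moreau envelope [14]. The function $f_h$ is concave and has the 1-Lipschitz gradient $z_h(x)-x$. Its maximizers on $\mathbb R^n$ are the minimizers of $h$. Finally,

$$x-z_h(x)\in\partial h(z_h(x)).\tag{4.2}$$

**LEMMA 4.1:** *Let $h$ be admissible with target $K$ and minimum $c$. Let $\eta>0$ be rational, and let $K'$ be a target with $h<c+\eta$ on $\hat K'$. Then*

$$h'=\max\{h,\ c+\eta+\eta\,p_{K'}\}$$

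*is admissible with target $K'$. For each $x\notin\hat K$ there is a number $\eta_h(x)>0$, independent of $K'$, such that $f_h$ and $f_{h'}$ have the same value and gradient at $x$ whenever $\eta\le\eta_h(x)$.*

*Proof:* Admissibility follows from the definition. Let $z=z_h(x)$. Near $\hat K$ the function $h$ equals its last term, so its gradient vanishes on $\hat K$. If $z$ were in $\hat K$, then (4.2) would give $x=z\in\hat K$. Hence $h(z)>c$. Set

$$\eta_h(x)=\frac{h(z)-c}{1+\sup_{K'}p_{K'}(z)}.$$

The supremum is finite because all targets lie in $[0,1]^m$. For $\eta\le\eta_h(x)$ we have $h'(z)=h(z)$. Since $h'\ge h$, the point $z$ is also the minimizer that defines $f_{h'}(x)$, and the minimum is unchanged. $\square$

**LEMMA 4.2:** *In case I, for any given method, $t$ can be chosen with the following property. For every $h$ of the form (4.1), the method applied to $f_h$ almost surely evaluates no point with $x_n=t$.*

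*Proof:* Let $x_n\neq t$ and $z=z_h(x)$. If $z_n=t$, every term of $h$ has zero derivative in the last variable at $z$, and so does $h$. Then (4.2) gives $x_n=t$, a contradiction. Hence $\varphi_t(z_n)>0$.

The terms defining $\varphi_t$ tend to zero uniformly on bounded sets. So, near $z_n$, the function $\varphi_t$ is the maximum of finitely many of them. Thus $h$ agrees near $z$ with a convex function $\tilde h$ described by finitely many rational numbers. Local minimizers of convex functions are global, so $f_h$ and $f_{\tilde h}$ have the same value and gradient at $x$. The answer at $x$ therefore belongs to a countable set $A(x)$ that depends on neither $t$ nor $h$.

Fix the seed. Consider all the finite runs in which each evaluated point $x$ receives an answer from $A(x)$. There are countably many such runs, so the points they request form a countable set. If $t$ is not the last coordinate of any of these points, induction on the evaluations shows that no run on any $f_h$ requests a point with $x_n=t$.

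Thus, for each seed, only countably many $t$ fail. There are countably many choices of the rational data in (4.1). By Fubini's theorem, almost every $t$ succeeds for all of them with probability one. $\square$

**LEMMA 4.3:** *Let $N=m(m+3)/2$. There is a scheme of $N$ moves, starting from $K_0=[0,1]^m$, with the following properties. At move $j=0,\dots,N-1$, any one of $r_j$ candidate targets may be chosen as $K_{j+1}$. The candidates can be placed in any prescribed neighborhood of $K_j$. Every face of $\Omega$ that meets $\hat K_j$ misses $\hat K'$ for some candidate $K'$. Moreover,*

$$\sum_{j=0}^{N-1}\frac1{r_j}>m\ln m.$$

*Proof:* It suffices to consider faces of $[0,1]^m$, since in case I we can project onto the first $m$ coordinates.

In each of the first $m$ moves, $K_j$ is the closure of a face of dimension $m-j$, and the candidates are two opposite facets of $K_j$. No relatively open face meets both. These moves end at a vertex.

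There follow blocks of $k$ moves, for $k=m,\dots,1$. Block $k$ starts from a singleton $\{q\}$ with exactly $k$ coordinates at their bounds. Let $I$ be the set of these coordinates. For $a\in I$, let $q^a$ be obtained from $q$ by moving coordinate $a$ inward by a small rational $\delta\in(0,1)$. For nonempty $R\subset I$, put

$$K(R)=\operatorname{conv}\{q^a\mid a\in R\}.$$

The first move of the block has the single candidate $K(I)$. It misses the face of $q$, and it is as close to $q$ as we wish.

In each of the other $k-1$ moves the target is $K(R)$ with $|R|\ge2$, and the candidates are the $|R|$ sets $K(R\setminus\{a\})$, $a\in R$. A face meeting $K(R)$ has some coordinate $a\in R$ free. It therefore misses $K(R\setminus\{a\})$, on which that coordinate is at its bound. The block ends at some $\{q^a\}$, which has $k-1$ coordinates at their bounds.

There are $m+\sum_{k=1}^mk=N$ moves. With $H_k=1+\frac12+\dots+\frac1k$, we get

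$$\sum_j\frac1{r_j}=\frac m2+\sum_{k=1}^mH_k=(m+1)H_m-\frac m2>m\ln m,$$

because $H_m>\ln m+\frac12$. $\square$

*Proof of Theorem 4.1:* In case I, fix $t$ by Lemma 4.2. Call the points being counted (evaluation points or iterates) *monitored*, and index them from 0. Fix $0<\beta<1/N$.

We construct admissible functions $h_0,\dots,h_N$, independent of the seed, whose targets $K_0,\dots,K_N$ follow Lemma 4.3. We start with $h_0=p_{K_0}$. By *run $j$* we mean the run on $f_j=f_{h_j}$, and all runs use the same seed. The set of maximizers of $f_j$, both on $\Omega$ and on $\mathbb R^n$, is $\hat K_j$.

Suppose that $h_j$ has been constructed. Put $\tau_{-1}=0$. Let $\tau_j$ be the least index $\ge\tau_{j-1}$ at which the monitored point of run $j$ lies in a face meeting $\hat K_j$, and call this face $\Phi_j$. By exactness, $\tau_j$ is almost surely finite.

Let $Q_j$ be the finite set of points whose answers determine run $j$ up to that monitored point. In case E these are the evaluation points with index less than $\tau_j$. In case I they are all the points evaluated up to the declaration of iterate $\tau_j$.

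Let $E_j$ be the event that, for every $i<j$, the functions $f_i$ and $f_{i+1}$ give the same answers on $Q_i$. On this event, runs $i$ and $j$ have the same monitored points up to and including index $\tau_i$, for every $i\le j$.

We claim that

$$Q_j\cap\hat K_j=\emptyset\quad\text{almost surely on }E_j.\tag{4.3}$$

In case I this follows from Lemma 4.2. In case E we use induction on $j$. The points with indices in $[\tau_{j-1},\tau_j)$ avoid $\hat K_j$ by the definition of $\tau_j$. The earlier points, if any, form $Q_{j-1}$. By induction, the gradient of $f_{j-1}$ is nonzero at these points. On $E_j$ the gradient of $f_j$ there is the same, so they also avoid $\hat K_j$.

Now let $j<N$. By (4.3) and the finiteness of $Q_j$, there is a rational $\eta>0$ such that

$$\Pr\big(E_j\text{ holds and }\eta>\eta_{h_j}(x)\text{ for some }x\in Q_j\big)\le\beta.$$

Place the candidates $K'$ of move $j$ so that $h_j<\min h_j+\eta$ on each $\hat K'$. The face $\Phi_j$ always misses at least one of these $r_j$ sets. So we can fix a candidate $K_{j+1}$ with

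$$\Pr(\Phi_j\cap\hat K_{j+1}=\emptyset)\ge1/r_j.\tag{4.4}$$

Define $h_{j+1}$ by Lemma 4.1. Then $\Pr(E_j\setminus E_{j+1})\le\beta$. This completes the construction, and $\Pr(E_N)\ge1-N\beta$.

On $E_N$, run $N$ visits $\Phi_0,\dots,\Phi_N$ at the indices $\tau_0\le\dots\le\tau_N$. Whenever the event in (4.4) occurs, $\Phi_{j+1}\ne\Phi_j$, so a change of face takes place between $\tau_j$ and $\tau_{j+1}$. The expected number of changes on $f_N$ is therefore at least

$$\sum_{j=0}^{N-1}\frac1{r_j}-N^2\beta,$$

which exceeds $m\ln m$ for small $\beta$. This proves (ii).

For a deterministic method, every event of positive probability is certain. Hence $E_N$ and all the events in (4.4) occur, and there are at least $N=m(m+3)/2$ changes. Taking $m=n$ and $m=n-1$ proves (i). $\square$

*Remark:* The last function $f_N$ has a unique maximizer, which is interior. The changes are forced because the method must also be exact on the intermediate functions, which it cannot distinguish from $f_N$ in time.

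## 5. FINAL REMARKS

Theorems 3.1, 3.2 and 4.1 establish the table of the Introduction. Both deterministic entries are exact for every $n$. The randomized count of iterates is determined asymptotically, while a factor of two remains open for the randomized count of evaluation points. We also do not know whether the exact value $n(n+3)/2$ can be attained with work polynomial in $n$ and $\Lambda$. Algorithm 2.3 comes within $4n$ of it.

The lower bounds concern methods that are exact on the whole class $\mathcal C_L$. They make no assertion about methods designed only for quadratic or strictly concave objectives.

The algorithms assume exact arithmetic and a known Lipschitz constant, and we have not tested them numerically. The ellipsoid method is needed only for Theorem 3.3. Theorems 3.1 and 3.2 hold with any inner solver that reaches the prescribed accuracy in finitely many evaluations without leaving the current face.

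## REFERENCES

1. S. BUBECK, Convex Optimization: Algorithms and Complexity, *Found. Trends Mach. Learn.*, 2015, 8, pp. 231-357.
2. J. V. BURKE and J. J. MORÉ, On the Identification of Active Constraints, *SIAM J. Numer. Anal.*, 1988, 25, pp. 1197-1211.
3. J. V. BURKE and J. J. MORÉ, Exposing Constraints, *SIAM J. Optim.*, 1994, 4, pp. 573-595.
4. M. DÍAZ, P. IZQUIERDO LEHMANN, H. LU and J. YANG, Active Set Identification and Rapid Convergence for Degenerate Primal-Dual Problems, arXiv:2602.10436, 2026.
5. Z. DOSTÁL and J. SCHÖBERL, Minimizing Quadratic Functions Subject to Bound Constraints with the Rate of Convergence and Finite Termination, *Comput. Optim. Appl.*, 2005, 30, pp. 23-43.
6. F. FACCHINEI, A. FISCHER and C. KANZOW, On the Accurate Identification of Active Constraints, *SIAM J. Optim.*, 1998, 9, pp. 14-32.
7. A. V. FIACCO and G. P. McCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.
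8. R. FREIVALDS, J. BĀRZDIŅŠ and K. PODNIEKS, Inductive Inference of Recursive Functions: Complexity Bounds, in *Baltic Computer Science*, Lecture Notes in Comput. Sci. 502, Springer, 1991, pp. 111-155.
9. A. FRIEDLANDER and J. M. MARTÍNEZ, New Algorithms for Maximization of Concave Functions with Box Constraints, *RAIRO Rech. Opér.*, 1992, 26, pp. 209-236.
10. E. M. GOLD, Language Identification in the Limit, *Inform. and Control*, 1967, 10, pp. 447-474.
11. W. W. HAGER and H. ZHANG, A New Active Set Algorithm for Box Constrained Optimization, *SIAM J. Optim.*, 2006, 17, pp. 526-557.
12. S. LE ROUX and A. PAULY, Finite Choice, Convex Choice and Finding Roots, *Log. Methods Comput. Sci.*, 2015, 11; arXiv:1302.0380.
13. W. LUO and O. SCHULTE, Mind Change Efficient Learning, *Inform. and Comput.*, 2006, 204, pp. 989-1011.
14. J.-J. MOREAU, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, 1965, 93, pp. 273-299.
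15. A. S. NEMIROVSKI and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. J. NUTINI, M. SCHMIDT and W. HARE, "Active-Set Complexity" of Proximal Gradient: How Long Does It Take to Find the Sparsity Pattern?, *Optim. Lett.*, 2019, 13, pp. 645-655.
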